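# On the Cost of Keeping Local-Effect Progression Two-Variable or Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-variable logic (FO²) and universal theories with constants (UTC) are closed under progression through local-effect actions. The known construction makes $2^c$ copies of the knowledge base, where $c$ is the number of atoms that may change. We determine how many copies are needed if the result must stay in the fragment. For local-effect actions with quantifier-free conditions, the answer is the *ambiguity* $\mu$ of the action sequence, the largest number of states it sends to a single state. In the worst case over knowledge bases, which may use additional rigid predicates, $q$ variables become exactly $q\mu$ in UTC, and $q$ quantifiers become between $(q-2)\mu$ and $q\mu$ in FO². We derive an unconditional dichotomy. For each fixed set of such actions, progressions through $k$ steps either always have polynomial size (with shared subformulas in the case of FO²), or can require size $2^{\Omega(k)}$ in both fragments. Which case holds is undecidable, but becomes decidable for monadic action axioms.

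## 1 Introduction

An agent that maintains a knowledge base (KB) by *progression* replaces it, after each action, with a description of the new state. To keep doing so, it needs the KB to remain both small and inside a decidable logic. Claßen and Liu [2026] study these two requirements. They bound the size of first-order progressions for local-effect, normal and acyclic actions, and they show that these progressions can be written in FO² or UTC whenever the input is.

All three size bounds contain a factor $2^c$, where $c$ counts the atoms subject to local effects. For one action over a fixed vocabulary, this factor is a constant. Over a sequence of actions, however, $c$ grows with every new object that is handled. We therefore ask: *for a given action sequence, what is the true factor if the result has to stay in the fragment?*

We answer this question for local-effect actions whose preconditions and effect conditions are quantifier-free, with KBs allowed to use rigid predicates of their own. After the preliminaries in Sec. 2, we show in Sec. 3 that $2^c$ can be replaced by the largest number $\mu$ of states that the sequence merges into one. For *every* sequence, this factor is asymptotically optimal for the number of quantifiers in FO² (Sec. 4) and exactly optimal for the number of variables in UTC (Sec. 5). These lower bounds use no complexity assumptions and allow subformulas to be shared.

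In Sec. 6 we prove that every such action theory has either polynomial or exponential growth in the length of the sequence, where the polynomial bound for FO² uses sharing. We characterize the two cases and show that no algorithm separates them. Sec. 7 reviews earlier work and lists what remains open.

## 2 Preliminaries

We use first-order logic with equality, infinitely many object constants, and no other object functions. Predicates may be nullary. Distinct constants may denote the same object.

### 2.1 Situation Calculus

Let $\mathcal T$ be the finite set of precondition and successor state axioms of a basic action theory [Reiter, 2001]. We suppress situation arguments. After action $a$, the fluent $F(\vec x)$ holds iff

$$\gamma_F^+(\vec x,a)\lor\bigl(F(\vec x)\land\neg\gamma_F^-(\vec x,a)\bigr)$$

held before.

**Throughout, $\mathcal T$ is local-effect with quantifier-free conditions.** That is, for every action symbol $A$, after simplification by unique names for actions:

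1. the precondition of $A(\vec z)$ is quantifier-free;
2. each $\gamma^\pm_F(\vec x,A(\vec z))$ is a disjunction of formulas $\vec x=\vec t\land\phi(\vec z)$, where $\phi$ is quantifier-free and $\vec t$ consists of constants and variables from $\vec z$.

The atoms $F(\vec t)$ that arise in this way for a ground action $\alpha$ form its *characteristic set* $\Omega(\alpha)$. For a sequence $\sigma$ of $k$ ground actions, $\Omega(\sigma)$ is the union of these sets, and $c=|\Omega(\sigma)|=O(k)$. Constants hidden in asymptotic notation may depend on $\mathcal T$.

A KB is a sentence over the fluents of $\mathcal T$ and arbitrary rigid predicates and constants.

### 2.2 Progression

A *state* is a structure for this language. Predicates whose interpretation we leave unspecified are empty. A sequence $\sigma$ induces a partial function $f_\sigma$ on states, defined where $\sigma$ is executable. If $f_\sigma(M)=N$, then $M$ is a *predecessor* of $N$. We only consider sequences that are executable in some state.

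**Definition 1.** A *progression* of a KB $K$ through $\sigma$ is a sentence whose models are exactly the states that have a predecessor satisfying $K$.

For one executable action, this is the class of states defined by the second-order formula of Lin and Reiter [1997]. For a sequence, it is the result of progressing step by step. If $K$ does not entail that $\sigma$ is executable, the definition adds that information, which is a ground quantifier-free sentence.

The *$\sigma$-diagram* of a state lists the truth values of all ground atoms, including equalities, over the predicates of $\mathcal T$ and the constants of $\mathcal T$ and $\sigma$. It has polynomially many entries in $k$. The function $f_\sigma$ reads and changes only this diagram. Hence the predecessors of a state correspond one-to-one to those of its diagram. In particular, if we add or delete unnamed elements, or reinterpret rigid predicates outside $\mathcal T$, then the predecessors undergo the same modification. We use this fact without further mention.

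### 2.3 Fragments and Size

FO² consists of the formulas that use only the variables $x$ and $y$, and C² adds the counting quantifiers $\exists^{\ge l}$. In statements about these logics, fluents have at most two object arguments.

A UTC theory is a finite set of sentences $\forall\vec x\,\psi$ with $\psi$ quantifier-free. By reusing variables, we treat it as a single such sentence.

The *size* of a formula counts occurrences of atoms, connectives and quantifiers. Its *circuit size* counts distinct subformulas. Our lower bounds count distinct quantified subformulas in FO² and C², and variables occurring in $\psi$ in UTC. For bounded arities, each count bounds both size measures from below, up to a constant factor.

## 3 Ambiguity and the Size of Progression

Liu and Lakemeyer [2009] form a disjunction over all truth assignments to the characteristic set. In any one state, only the assignments that describe predecessors matter.

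**Definition 2.** The *ambiguity* of $\sigma$ is $\mu(\sigma)=\max_N|f_\sigma^{-1}(N)|$.

Clearly $1\le\mu(\sigma)\le 2^c$. If every precondition fixes the old values of all atoms in the characteristic set, then $\mu(\sigma)=1$.

For an intermediate case, let $\mathit{grab}(z)$ be always executable. If $\neg\mathit{Full}\land\mathit{On}(z)$ holds, it makes $\mathit{Full}$ true and $\mathit{On}(z)$ false. Otherwise it does nothing. Grabbing $k$ different objects gives $2^c=2^{k+1}$. The ambiguity is only $k+1$, since a predecessor is determined by which attempt, if any, succeeded.

**Lemma 3.** *Let $\nu\ge\mu(\sigma)$. There are ground quantifier-free formulas $v_i$ and $b_{i,p}$, for $1\le i\le\nu$ and $p\in\Omega(\sigma)$, with the following property. In any state $N$, the vectors $\vec b_i=(b_{i,p})_p$ with $N\models v_i$ evaluate to exactly the assignments to $\Omega(\sigma)$ made by predecessors of $N$.*

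*If all suffixes of $\sigma$ have ambiguity at most $\nu$, a circuit for these formulas can be computed in time polynomial in $k$ and $\nu$.*

*Proof.* List the predecessors of the diagram of $N$. Let $v_i$ say that the list has an $i$-th entry, and let $b_{i,p}$ be the value of $p$ in that entry. These are Boolean functions of the diagram.

To compute the list, start with the diagram of $N$ and go through $\sigma$ backwards. At action $\alpha$, take each diagram on the current list and try the boundedly many ways to reassign $\Omega(\alpha)$. Keep the consistent results that $\alpha$ maps to that diagram. Each intermediate list consists of the predecessors under a suffix, so it has at most $\nu$ entries. The algorithm thus runs in polynomial time, and the standard simulation turns it into a circuit. ∎

For a vector $\vec b$ indexed by $\Omega(\sigma)$, let $K[\vec b]$ result from replacing each fluent atom $F(\vec t)$ of $K$ by

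$$\bigvee_{F(\vec u)\in\Omega(\sigma)}\bigl(\vec t=\vec u\land b_{F(\vec u)}\bigr)\;\lor\;\Bigl(F(\vec t)\land\bigwedge_{F(\vec u)\in\Omega(\sigma)}\vec t\ne\vec u\Bigr).$$

This is Liu and Lakemeyer's substitution, with formulas in place of truth values. If $\vec b$ describes a predecessor $M$ of $N$, then $N\models K[\vec b]$ iff $M\models K$. We obtain:

**Proposition 4.** *With the formulas of Lemma 3, a progression of $K$ through $\sigma$ is*

$$\bigvee_{i=1}^{\nu}\bigl(v_i\land K[\vec b_i]\bigr).\tag{1}$$

## 4 The Two-Variable Fragment

We first show that FO² cannot do substantially better than (1), whatever the sequence.

**Theorem 5.** *Let $\sigma$ have ambiguity $\mu$.*

1. *Every FO² KB with $q$ quantifiers has an FO² progression through $\sigma$ with at most $q\mu$ quantifiers.*
2. *For every $q\ge3$, there is an FO² KB with $q$ quantifiers and size $O(q(c+1))$ such that every FO² progression of it through $\sigma$ has at least $(q-2)\mu$ distinct quantified subformulas.*

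The lower bound rests on a lemma that does not involve actions. Let $B$ be a structure in which the binary predicate $R$ is empty. An *$m\times r$ grid* in $B$ is a family of disjoint *cells* $E_{ij}$, for $i\le m$ and $j\le r$. Each cell consists of two unnamed elements whose transposition is an automorphism of $B$.

A *selection* is a set of grid elements containing at most one from each cell. It is *full* if it meets all cells of some row. A *probe* for a selection $Z$ is a new unnamed element $u$ such that $R(u,e)$ holds for all $e\in Z$, and $u$ occurs in no other tuple of any relation.

Let $B_0$ extend $B$ by countably infinitely many probes for each non-full selection. Let $B_Z$ extend $B_0$ by one more probe, for $Z$.

**Lemma 6.** *Let $r\ge2$. Suppose that a sentence $\varphi$ with $s$ distinct quantified subformulas is false in $B_0$ and true in $B_Z$ for every full $Z$.*

1. *If $\varphi$ is in FO², then $s\ge(r-1)m$.*
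2. *If $\varphi$ is in C² and $r=2$, then $s\ge m/(2\log_2(2m+1))$.*

*Proof.* Express $\forall$ by $\neg\exists\neg$ and list the quantified subformulas as $\theta_1,\dots,\theta_s$, inner ones first. Up to exchanging the variables, $\theta_t$ has the form $\exists^{\ge l}y\,\psi_t(x,y)$, with $l=1$ in FO². We regard it as a property of elements, constant if $\theta_t$ is closed. The *profile* of an element is the vector of these $s$ truth values. Whether $\psi_t(a,b)$ holds depends only on the atomic type of $(a,b)$ over the constants and on the first $t-1$ bits of the two profiles.

In $B_0$, probes for the same selection have the same profile, and so do the two elements of a cell. In both cases an automorphism exchanges them.

For each selection $Z$, define a *predicted profile* $\pi(Z)$ for the additional probe $u$ of $B_Z$, one bit at a time. To obtain bit $t$, give the old elements their profiles from $B_0$, give $u$ the bits found so far, and count the witnesses $b$ for $\psi_t(u,b)$. If $Z$ is not full, then $B_Z$ is isomorphic to $B_0$ by a map that moves only the probes for $Z$. In that case $\pi(Z)$ is the actual profile of these probes.

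Once the first $t-1$ bits are fixed, the count has three properties.

- (a) The witnesses outside the grid do not depend on $Z$.
- (b) The number of witnesses in a cell depends only on whether $Z$ meets the cell.
- (c) If a cell contains a witness when $Z$ misses it, then it also contains one when $Z$ meets it, namely the unselected element.

**Claim.** *There are no full $Z$ and non-full $Z_1,Z_2$ such that $\pi(Z)=\pi(Z_1)=\pi(Z_2)$ and, on each cell, $Z$ agrees with $Z_1$ or with $Z_2$.*

Suppose there were. We show by induction on the bits that, in $B_Z$, the old elements keep their profiles and $u$ has profile $\pi(Z)$. For $u$, the induction step is the definition of $\pi(Z)$. For an old element $a$, the old witnesses are unchanged. Choose $j$ such that $a\in Z_j$ iff $a\in Z$. For each old probe $u'\ne a$ for $Z_j$, the pairs $(a,u)$ and $(a,u')$ have the same atomic type and the same earlier bits. So if $u$ is a witness for $a$, there were already infinitely many, and the bit of $a$ does not change.

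The sentence $\varphi$ is a Boolean combination of ground atoms and closed formulas $\theta_t$. It therefore has the same value in $B_0$ and $B_Z$. This contradiction proves the claim.

*Item 1.* By (a)–(c), given the earlier bits, bit $t$ of $\pi(Z)$ is either always 1, or states that $Z$ meets some cell from a set $S_t$. We construct a profile bit by bit, marking cells along the way. In the first case we choose 1. In the second, we apply the first applicable rule:

- If $S_t$ contains a marked cell, choose 1.
- If $S_t$ contains a cell whose row has at least two unmarked cells, mark that cell and choose 1.
- Otherwise choose 0.

Every row keeps an unmarked cell. When 0 is chosen, each cell of $S_t$ is the last unmarked cell of its row, so it is never marked later.

If $s<(r-1)m$, some row $i$ ends with two unmarked cells. No cell of that row belongs to a set $S_t$ for which 0 was chosen. Hence every selection that meets all marked cells, and otherwise only cells of row $i$, has the constructed profile as its prediction. Let $Z$ be such a selection that meets all of row $i$. Obtain $Z_1$ and $Z_2$ by dropping the element in one or the other of the two unmarked cells. This contradicts the claim.

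*Item 2.* For $X\subseteq\{1,\dots,m\}$, let $Z_X$ meet exactly the cells $E_{i1}$ with $i\in X$ and $E_{i2}$ with $i\notin X$. It is not full. For each bit of $\pi(Z_X)$, record the numbers of witnesses in the two columns. There are at most $(2m+1)^{2s}$ records, and by (a) the record determines the prediction.

If $(2m+1)^{2s}<2^m$, then two sets $X\not\subseteq X'$ have the same record. Let $Z$ agree with $Z_X$ on the first column and with $Z_{X'}$ on the second. Then $Z$ is full. By (b) and induction on the bits, it has the same record, again contradicting the claim. ∎

*Proof of Theorem 5.* Item 1 is Proposition 4 with $\nu=\mu$.

For Item 2, let $N$ have the predecessors $M_1,\dots,M_\mu$, and put $r=q-1$. Form $B$ by adding to $N$ a $\mu\times r$ grid of new elements that occur in no old relation. Introduce rigid unary predicates $G_j$, true exactly on column $j$. For each $p\in\Omega(\sigma)$, introduce a rigid unary predicate $Q_p$, true exactly on the rows $i$ with $M_i\models p$. Define

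$$\lambda(y)=\bigwedge_{p\in\Omega(\sigma)}\bigl(Q_p(y)\equiv p\bigr),\tag{2}$$

$$K=\exists x\bigwedge_{j=1}^{r}\exists y\,\bigl(R(x,y)\land G_j(y)\land\lambda(y)\bigr).\tag{3}$$

Different predecessors differ on $\Omega(\sigma)$. So in the $i$-th predecessor of $B_0$ or $B_Z$, the grid elements satisfying $\lambda$ are those of row $i$. There, $K$ says that the selection of some probe meets all cells of row $i$. A progression of $K$ is therefore false in $B_0$ and true in $B_Z$ for each full $Z$. Lemma 6 gives the bound $(r-1)\mu=(q-2)\mu$. ∎

## 5 Universal Theories with Constants

For UTC, the upper and lower bounds coincide.

**Theorem 7.** *Let $\sigma$ have ambiguity $\mu$, and let $q\ge1$.*

1. *Every UTC KB with $q$ variables has a UTC progression through $\sigma$ with at most $q\mu$ variables.*
2. *Some UTC KB with $q$ variables and size $O(q(c+1))$ has no UTC progression through $\sigma$ with fewer than $q\mu$ variables.*

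*Proof.* For Item 1, take (1) with $\nu=\mu$, rename the variables of the disjuncts apart, and move the quantifiers to the front.

For Item 2, build $B$ as in the proof of Theorem 5, but with $q$ columns and a single element $e_{ij}$ in each cell. With $\lambda$ as in (2), let

$$K=\forall x_1\cdots\forall x_q\;\neg\bigwedge_{j=1}^q\bigl(G_j(x_j)\land\lambda(x_j)\bigr).$$

Row $i$ falsifies $K$ in the $i$-th predecessor of $B$. Hence a progression $\forall\vec x\,\psi$ is false in $B$. Fix a tuple that falsifies $\psi$.

If this tuple has fewer than $q\mu$ entries, it omits some $e_{ij}$, and the progression remains false when $e_{ij}$ is deleted. After that deletion, however, no element satisfies $G_j\land\lambda$ in the $i$-th predecessor. This predecessor then satisfies $K$, a contradiction. ∎

**Corollary 8.** *For each $c\ge1$, there is an always executable local-effect action with axioms of size $O(c)$ and a characteristic set of size $c$ such that, in each of FO² and UTC, some KB of size $O(c)$ has only progressions of circuit size $\Omega(2^c)$ within that fragment.*

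*Proof.* Let $\mathit{clear}(z_1,\dots,z_c)$ make each $P(z_i)$ false. On distinct constants, its ambiguity is $2^c$. Apply Theorem 5 with $q=3$ and Theorem 7 with $q=1$. ∎

Local-effect actions are also normal and acyclic. So within these fragments, the exponential dependence on $c$ is necessary for all three classes studied by Claßen and Liu.

## 6 Iterated Progression

We now fix $\mathcal T$ and let the length of the sequence grow.

### 6.1 Growth of Ambiguity

The *core* of a state is the set of elements named by constants of $\mathcal T$. The *control* of a state is its diagram for the empty sequence, which describes the core and the nullary predicates. Let $g$ be the number of possible controls.

**Definition 9.** $\mathcal T$ is *lossy* if there are a sequence $\sigma$ and states $M\ne M'$ with $f_\sigma(M)=f_\sigma(M')=N$ such that $M$, $M'$ and $N$ all have the same control.

The theory with $\mathit{grab}$ alone is not lossy, because a run that returns to its initial control changes nothing. It becomes lossy if we add an action $\mathit{discard}$ that makes $\mathit{Full}$ false.

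A loss that restores the control can be repeated on fresh objects. We make this precise by *gluing* runs. Suppose that $f_{\sigma_i}(M_i)=N_i$ for $i=1,\dots,h$, and that $N_i$ and $M_{i+1}$ have the same control for $i<h$. Rename apart the constants of the $\sigma_i$ that do not occur in $\mathcal T$. Take copies of the domains that share the core and are otherwise disjoint. This is possible because actions do not change equalities. Each renamed constant keeps its denotation within its own copy.

Call a tuple *private to $i$* if it lies in the $i$-th copy but not entirely in the core. Let $M$ have the control of $M_1$, agree with $M_i$ on the tuples private to $i$, and make all remaining tuples false.

Then $\sigma_1\cdots\sigma_h$ is executable in $M$. Indeed, by induction, the $i$-th copy is in state $M_i$ when $\sigma_i$ begins: the earlier blocks have supplied its control and have not touched its private tuples. The final state has the control of $N_h$ and the private tuples of each $N_i$. In particular, *it depends only on $N_1,\dots,N_h$.*

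**Lemma 10.**

1. *If $\mathcal T$ is not lossy, every sequence of length $k\ge1$ has ambiguity $O(k^{g-1})$.*
2. *If $\mathcal T$ is lossy, there are a fluent $F$ and an argument position of $F$ with the following property. For every $h\ge1$ there are a sequence $\tau_h$ of length $O(h)$, a state $N^{(h)}$ with $O(h)$ elements, and tuples $\vec d_1,\dots,\vec d_h$ that differ pairwise in that position, such that predecessors of $N^{(h)}$ under $\tau_h$ realize all $2^h$ assignments to $F(\vec d_1),\dots,F(\vec d_h)$.*

*Proof.* For Item 2, take $\sigma,M,M'$ as in Definition 9, restricted to the finitely many elements named in $\mathcal T$ or $\sigma$. Since $M$ and $M'$ have the same control, they differ on some $F(\vec d)$ where $\vec d$ has an entry outside the core. Glue $h$ runs of $\sigma$, each starting in either $M$ or $M'$. All $2^h$ choices give the same final state. Let the $\vec d_i$ be the copies of $\vec d$.

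For Item 1, draw an edge $\kappa\to\kappa'$ between controls if some action takes a state with control $\kappa$ to one with control $\kappa'$. We first observe:

> $(*)$ If $\kappa$ is reachable from the control of $N$, then under any sequence, $N$ has at most one predecessor with control $\kappa$.

Otherwise, take two such runs and glue to both the same one-step runs, along a path from the control of $N$ to $\kappa$. The results show that $\mathcal T$ is lossy.

Now consider a run $M_0,\dots,M_k=N$ of $\alpha_1\cdots\alpha_k$. Call step $t$ a *break* if the control of $M_{t-1}$ is not reachable from that of $M_t$. No control seen before a break occurs after it, so there are at most $g-1$ breaks.

Record the control of $M_0$. For each break $t$, record $t$, the control of $M_t$, and the values of $\Omega(\alpha_t)$ in $M_{t-1}$. There are $O(k^{g-1})$ possible records. Together with $N$, the record determines the run from right to left: on a segment without breaks we use $(*)$, and at a break we use the recorded values. ∎

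### 6.2 The Dichotomy

**Theorem 11.** *Let $\mathcal T$ be local-effect with quantifier-free conditions.*

1. *Suppose $\mathcal T$ is not lossy. Let $K$ have size $n$ and let $\sigma$ have length $k\ge2$. If $K$ is in FO², it has an FO² progression with $O(nk^{g-1})$ quantifiers and circuit size $nk^{O(1)}$. If $K$ is in UTC, it has a UTC progression of size $nk^{O(1)}$. Both are computable in polynomial time.*
2. *Suppose $\mathcal T$ is lossy. Then there are sequences $\tau_h$ of length $O(h)$ such that:*
   - *(a) for one fixed FO² KB, every FO² progression through $\tau_h$ has at least $2^h$ distinct quantified subformulas, and every C² progression has at least $2^h/(2h+4)$;*
   - *(b) for some one-variable UTC KB of size $O(h)$, every UTC progression through $\tau_h$ has at least $2^h$ variables.*

*Proof. Item 1.* Lemma 10 bounds the ambiguity of all suffixes of $\sigma$ by some $\nu=O(k^{g-1})$. By Lemma 3, formula (1) can be computed as a circuit of size $nk^{O(1)}$. This settles the FO² case.

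For UTC, write (1) as $\forall\vec x\,\chi$, with $\chi$ a quantifier-free circuit. To remove the sharing, introduce a variable $w$ and a variable $w_j$ for each gate $j$. Let the atom $w_j=w$ represent the value of gate $j$. Quantify the new variables universally, and state that if all gates have their correct values, then the output gate is true. The resulting sentence $\Phi_2$ has size linear in the circuit. It is equivalent to (1) on all states with at least two elements.

Let $\varepsilon$ say that all constants of $\mathcal T$ and $\sigma$ are equal. Every one-element state satisfies $\varepsilon$. Under $\varepsilon$, boundedly many atoms determine the diagram, so we can take $\nu$ and the sizes of all $v_i$ and $b_{i,p}$ to be bounded. This gives a universal sentence $\Phi_1$ of size $O(nk)$ that is correct under $\varepsilon$. The prenex form of

$$(\varepsilon\supset\Phi_1)\land(\neg\varepsilon\supset\Phi_2)\tag{4}$$

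is the required progression.

*Item 2.* Take the sequences of Lemma 10. Since $\mu(\tau_h)\ge2^h$, part (b) follows from Theorem 7.

For (a), we replace (2) by a formula of constant size. Suppose that $F$ is binary and $\vec d_i=(d_i,d_i')$ with the $d_i$ distinct. The case of the second position is symmetric. Expand $N^{(h)}$ by the rigid relations $U=\{d_1,\dots,d_h\}$ and $W=\{\vec d_1,\dots,\vec d_h\}$, and put

$$\beta(x)=\exists y\,\bigl(W(x,y)\land F(x,y)\bigr).$$

If $F$ is unary, put $\beta(x)=F(x)$ instead. Either way, $\beta(d_i)$ has the value of $F(\vec d_i)$.

Add a grid with two columns $G_1,G_2$ and one row for each $X\subseteq U$. Let $Q(e,d)$ hold iff $e$ lies in a row $X$ with $d\in X$. Define

$$\lambda(y)=\forall x\,\bigl(U(x)\supset(Q(y,x)\equiv\beta(x))\bigr).$$

Let $K$ be (3) with $r=2$ and this $\lambda$. It does not depend on $h$.

In every predecessor, $\lambda$ singles out exactly one row of the grid. By Lemma 10, every row is singled out in some predecessor. As before, a progression is false in $B_0$ and true in $B_Z$ for all full $Z$. Both bounds now follow from Lemma 6 with $m=2^h$. ∎

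The exponential rate is optimal up to a constant in the exponent, because Lemma 3 with $\nu=2^c$ always gives circuit size $n2^{O(k)}$.

In Item 2, the FO² KB is fixed while the UTC KB grows. The next theorem, proved in the appendix, explains the difference.

**Theorem 12.** *For every lossy $\mathcal T$, the following are equivalent:*

1. *Each fixed UTC KB has UTC progressions of size polynomial in the length of the sequence, where the polynomial may depend on the KB.*
2. $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

### 6.3 Deciding Which Case Holds

**Theorem 13.** *It is undecidable whether $\mathcal T$ is lossy, even if $\mathcal T$ has no constants, one binary fluent, and otherwise only nullary and unary fluents. The problem is decidable if all predicates of $\mathcal T$ have arity at most one.*

*Proof. Undecidability.* A *rule system* has finitely many locations and rules $\rho=(\ell,L,\ell',L')$. Here $L$ and $L'$ are truth assignments to the same finite set of atoms over variables $\vec z$. A configuration $(\ell,D)$ consists of a location and a set of facts over infinitely many objects. If $L$ holds of distinct objects at location $\ell$, the rule replaces it by $L'$ and moves to $\ell'$.

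It is undecidable whether a location $\ell_f$ can be reached from $(\ell_0,\emptyset)$, since a rule system can simulate a Turing machine on empty input. Locations hold the machine's state, and objects serve as tape cells. Unary predicates record the symbols, the head, the last cell and the used objects. One binary predicate links neighbouring cells. An initial rule creates the first cell, and a move beyond the last cell appends an unused object.

Given such a system, let $\mathcal T$ have its predicates as fluents, together with a unary fluent $P$. Add a nullary fluent for each of the *modes* $\mathit{idle}$ and $(\ell,b)$, where $\ell$ is a location and $b\in\{0,1\}$. Every precondition requires that exactly one mode holds. The actions are executable only as follows.

- $\mathit{split}(z)$ moves from $\mathit{idle}$ to $(\ell_f,b)$, where $b$ is the value of $P(z)$.
- $A_\rho(\vec z)$, for $\rho=(\ell,L,\ell',L')$, requires distinct arguments and moves from $(\ell',b)$ to $(\ell,b)$. If $b=0$, it requires the atoms of $\rho$ to be false and leaves them so. If $b=1$, it requires $L'$ and establishes $L$.
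- $\mathit{join}(z)$ moves from $(\ell_0,b)$ to $\mathit{idle}$. It requires $P(z)$ to have value $b$, and makes it false.

Suppose the system reaches $(\ell_f,D)$. Let $M$ be idle with all other fluents empty, and let $M'$ be $M$ plus the facts $D$ and $P(d)$ for some constant $d$. Execute $\mathit{split}(d)$, then the actions for the applied rules in reverse order, then $\mathit{join}(d)$. Both runs end in $M$, so $\mathcal T$ is lossy.

Conversely, take two runs that witness lossiness, and let $t$ be the first time at which they coincide. Every action is injective on the states of a fixed mode. Except for $\mathit{join}$, the new mode also determines the old one. So action $t$ is a $\mathit{join}$ from the modes $(\ell_0,0)$ and $(\ell_0,1)$, and at time $t-1$ the runs agree on the predicates of the rule system.

Let $t_0<t-1$ be the last earlier time at which the modes agree. It exists because they agree at time 0. Action $t_0+1$ is a $\mathit{split}$, since no other action separates equal modes. The actions strictly between $t_0+1$ and $t$ begin and end with different modes in the two runs, so they are rule actions. Throughout them, one run has $b=0$ and the other has $b=1$.

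Let $D_j$ be the set of facts of the rule system on which the runs differ at time $j$. If action $j$ in this interval is $A_\rho$, then $D_j$ satisfies $L$, $D_{j-1}$ satisfies $L'$, and the two sets agree elsewhere. Thus $D_{t-1}=\emptyset,D_{t-2},\dots,D_{t_0+1}$ is a run of the rule system from $\ell_0$ to $\ell_f$.

*Decidability.* In the monadic case, the *type* of a non-core element is the set of predicates it satisfies. Follow two runs of the same sequence backwards from a common state. Keep track of their two controls and, for each ordered pair of different types, of the number of elements having these types in the two runs.

A backward step is specified by an action symbol, the equalities among its arguments and the core, and the controls and argument types before and after the action in both runs. There are finitely many such specifications, and their correctness can be checked. Each removes the unequal type pairs found after the action and adds those found before it. These are the transitions of a Petri net.

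Every pair of runs yields a firing sequence. Conversely, every firing sequence from controls $(\kappa,\kappa)$ and zero counts can be realized, by starting from a state with control $\kappa$ and infinitely many named elements of each type. Hence $\mathcal T$ is lossy iff, for some $\kappa$, the net can return from this marking to $(\kappa,\kappa)$ with some count positive. This is a finite disjunction of coverability questions, which are decidable [Karp and Miller, 1969]. ∎

## 7 Related Work and Discussion

We have shown that, for local-effect actions with quantifier-free conditions, the worst-case cost of progression within FO² and UTC is governed by how many states the actions merge. The closest work is that of Claßen and Liu [2026], whose upper bounds and closure theorems build on the construction of Liu and Lakemeyer [2009]. Arenas et al. [2018] study UTC progression for more general actions, where a finite result need not exist.

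For propositional formulas, lower bounds on forgetting [Lang et al., 2003] and revision [Cadoli et al., 1999] rest on complexity assumptions. One direction of Theorem 12 follows their method of using a formula as advice. Amir and Russell [2003] showed that actions which permute the state space admit compact belief states, which is related to our case $\mu=1$. Shirazi and Amir [2005] treat first-order filtering. Shahaf and Amir [2007] handle all deterministic propositional domains with circuits over the initial values of the fluents. Representations that retain symbols for the past are not progressions in the sense of Definition 1, so our lower bounds do not apply to them.

Uezato and Nakamura [2026] prove that a particular family of three-variable formulas needs exponentially many quantifiers in FO². Like Lemma 6, their argument perturbs a structure with many redundant witnesses. Our adversary yields an asymptotically tight factor for every action sequence. The counting case uses the classical fooling set for disjointness [Kushilevitz and Nisan, 1997].

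Several other ingredients also have precedents. Bounding the number of variables through minimal models is standard [Dawar et al., 2007]. So is representing truth values by domain elements [Avigad, 2003], which we combine with Tseitin's encoding of circuits. Lemma 10 parallels the gap between polynomial and exponential ambiguity of finite automata [Weber and Seidl, 1991] and the diamond criterion of symbolic dynamics [Lind and Marcus, 1995]. The rule systems of Theorem 13 are a form of planning with infinitely many objects, whose undecidability goes back to Erol et al. [1995].

Two questions remain open. First, we do not know whether sharing can be avoided in the FO² bound of Theorem 11(1). Second, FO² also permits quantified conditions, which our theorems do not cover.

For those, the gap of Lemma 10 fails. Let each object have one of two colours, one of which is current. Let $\mathit{paint}(z)$ require that $z$ is marked and has the other colour, and give it the current one. Let $\mathit{erase}(z)$ require that $z$ is unmarked and that $z$ and *all* marked objects have the current colour. It marks $z$, makes $P(z)$ false, and switches the current colour. Painting is injective and erasing is two-to-one. At least $j$ painting steps lie between erasures $j$ and $j+1$, and exactly $j$ suffice if nothing is marked initially. The maximal ambiguity of $k$ steps is thus $2^{\Theta(\sqrt k)}$, so a classification for quantified conditions would have to allow for intermediate rates of ambiguity.

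## Appendix

### Proof of Theorem 12

*From 1 to 2.* Take $F$, $\tau_h$, $N^{(h)}$ and the $\vec d_i$ from Lemma 10. With a new rigid predicate $H$, let $K$ be the universal closure of

$$H(\vec x,\vec y,\vec z)\supset\bigl(F(\vec x)\lor F(\vec y)\lor F(\vec z)\bigr)\land\neg\bigl(F(\vec x)\land F(\vec y)\land F(\vec z)\bigr).$$

Given a 3-uniform hypergraph on $\{1,\dots,h\}$, expand $N^{(h)}$ by putting $(\vec d_i,\vec d_j,\vec d_l)$ into $H$ for each edge $\{i,j,l\}$. The predecessors realize all assignments to the $F(\vec d_i)$. So this state satisfies a progression of $K$ through $\tau_h$ iff the hypergraph is 2-colourable, which is an NP-complete problem [Lovász, 1973].

Checking a universal sentence in a finite structure is in coNP. Using $N^{(h)}$, the $\vec d_i$ and a polynomial-size progression as advice, we obtain $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

*From 2 to 1.* Let $K=\forall\vec x\,\psi$, where $\psi$ has $t$ atoms. Let $\vec b$ be propositional variables indexed by $\Omega(\sigma)$, and let $v(\vec b)$ say that $\vec b$ describes a predecessor of the current state. This condition has a polynomial-size circuit over $\vec b$ and the diagram: check that $\vec b$ respects equalities, run $\sigma$ forwards, and compare. The progression is defined by

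$$\exists\vec b\,\bigl(v(\vec b)\land\forall\vec x\,\psi[\vec b](\vec x)\bigr).$$

Fix a state. For each tuple $\vec a$, view $\psi[\vec b](\vec a)$ as a function on the vectors satisfying $v$. It is determined by at most $t$ entries of $\vec b$. So at most $J=(c+1)^t\,2^{2^t}$ different functions occur, a number polynomial in $k$ for fixed $K$. Choosing one tuple for each function shows that the progression is also defined by

$$\forall\vec x_1\cdots\forall\vec x_J\;\exists\vec b\,\Bigl(v(\vec b)\land\bigwedge_{j=1}^{J}\psi[\vec b](\vec x_j)\Bigr).$$

The part after the universal prefix asks whether a polynomial-size circuit is satisfiable, given the values of polynomially many atoms. If $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, it is equivalent to $\forall\vec b'\,\chi$, for propositional variables $\vec b'$ and a polynomial-size circuit $\chi$ over $\vec b'$ and the same atoms.

Represent the variables $\vec b'$ and the gates of $\chi$ by equalities, as in the proof of Theorem 11. This gives a polynomial-size universal sentence $\Phi_2$ that is correct on states with at least two elements. The construction of $\Phi_1$ in that proof works for every $\mathcal T$. Hence (4) is a UTC progression of polynomial size. ∎

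## References

- E. Amir and S. Russell. Logical filtering. *IJCAI*, 2003.
- M. Arenas, J. Baier, J. Navarro and S. Sardina. On the progression of situation calculus universal theories with constants. *KR*, 2018.
- J. Avigad. Eliminating definitions and Skolem functions in first-order logic. *ACM Trans. Comput. Logic* 4, 2003.
- M. Cadoli, F. Donini, P. Liberatore and M. Schaerf. The size of a revised knowledge base. *Artif. Intell.* 115, 1999.
- J. Claßen and D. Liu. On the size complexity and decidability of first-order progression. *IJCAI*, 2026. arXiv:2605.12691.
- A. Dawar, M. Grohe, S. Kreutzer and N. Schweikardt. Model theory makes formulas large. *ICALP*, 2007.
- K. Erol, D. Nau and V. S. Subrahmanian. Complexity, decidability and undecidability results for domain-independent planning. *Artif. Intell.* 76, 1995.
- R. Karp and R. Miller. Parallel program schemata. *J. Comput. Syst. Sci.* 3, 1969.
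- E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
- J. Lang, P. Liberatore and P. Marquis. Propositional independence: formula-variable independence and forgetting. *JAIR* 18, 2003.
- F. Lin and R. Reiter. How to progress a database. *Artif. Intell.* 92, 1997.
- D. Lind and B. Marcus. *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.
- Y. Liu and G. Lakemeyer. On first-order definability and computability of progression for local-effect actions and beyond. *IJCAI*, 2009.
- L. Lovász. Coverings and colorings of hypergraphs. *4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 1973.
- R. Reiter. *Knowledge in Action*. MIT Press, 2001.
- D. Shahaf and E. Amir. Logical circuit filtering. *IJCAI*, 2007.
- A. Shirazi and E. Amir. First-order logical filtering. *IJCAI*, 2005.
- Y. Uezato and Y. Nakamura. An exponential succinctness gap between three-variable logic and the calculus of relations. arXiv:2609.26778, 2026.
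- A. Weber and H. Seidl. On the degree of ambiguity of finite automata. *Theor. Comput. Sci.* 88, 1991.
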